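# Age of Information With Prioritized Streams: How Much Can Selective Buffering Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Poisson streams sharing an exponential server under preemptive priority. Maatouk, Assaad and Ephremides compared two rules for preempted packets: always buffer them, or always discard them. We bound what any causal buffering policy can gain over these rules. For a common arrival rate $\lambda$ and $N\to\infty$, we determine the minimum total peak age asymptotically and attain it with stream-dependent coin flips. At the rate where the two rules have equal total average age, both are asymptotically $7/3$ times the optimum. If $\lambda$ can be chosen, the two rules reach a total average age of $(1+o(1))N^2$ mean service times, while the optimum lies between $0.624N^2$ and $0.744N^2$ for large $N$. If the total load tends to infinity along with $N$, the best policy improves the total average age of the better rule by a factor between $3$ and $3.5$. One waiting place suffices for the factor $3$.

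## I. Introduction

The Age of Information (AoI) [1] is the time elapsed since the freshest update held by a monitor was generated. Its time average and its mean peak value both depend on which packets a queue retains [2].

For several streams sharing a server, Sun, Uysal-Biyikoglu and Kompella [3] proved the optimality of serving the oldest stream first, under synchronized arrivals and exponential service. Kadota and Modiano [4] bounded the age from below in terms of throughputs and compared that bound with randomized schedulers. We use both ideas, together with the achievable-region approach of Coffman and Mitrani [5]. In these works the scheduler decides whom to serve. Under preemptive priority, an arrival can overrule it.

Kaul and Yates [6] computed the average age of prioritized streams with no waiting room (NQ) and with one shared waiting place. Maatouk, Assaad and Ephremides [7] computed it with one waiting room per stream (WQ). They observed numerically that WQ is better below a rate $\lambda_{PASS}$, that NQ is better above it, and that WQ is preferable when the common rate can be chosen. Other fixed priority disciplines are analyzed in [8], [9]. The policy of [10] is optimal for a lexicographic criterion, which does not control the total age. The models of [11], [12] randomize preemption itself, and so weaken the priority rule.

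This paper keeps the preemption rule and asks how far the choice between WQ and NQ is from the best buffering policy. To our knowledge, no bound on the total age that accounts for this rule and covers all such policies was available. We derive one from a conservation law and match it asymptotically for the peak age. For the average age, we obtain the exact loss at $\lambda_{PASS}$. We also obtain upper and lower bounds within 20% of each other at the best common rate and under heavy load. These comparisons assume equal rates and $N\to\infty$. The conservation law and the coin-flip construction hold for all $N$ and arbitrary rates.

Section II gives the model and Section III the results and proofs. Section IV evaluates the bounds, and Section V concludes.

## II. System Model

Streams $1,\dots,N$ are listed in decreasing priority and generate independent Poisson arrivals of rates $\lambda_i$. Put
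$$z_0=1,\qquad z_i=1+\lambda_1+\dots+\lambda_i .$$
Service is exponential with mean $1$. We represent it by a rate-one Poisson process of *ticks*, each of which delivers the packet in service, if any. A *slot* is the interval between consecutive ticks. Let $J(t)$ be the stream in service, with $J=\infty$ when the server is idle.

An arrival of stream $i$ enters service at once if $J\ge i$ and is blocked otherwise. A packet leaves the server only through delivery or such a preemption. A *policy* decides which blocked or preempted packets to store. When the server is idle, it may start a stored packet, which we call a *resumption*.

Policies may use the entire past, randomization and unlimited storage. Our lower bounds hold for this whole class. Our constructions only keep or discard packets, and always serve the highest-priority packet present. NQ stores nothing, while WQ keeps the freshest packet of each stream until it is delivered.

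The system starts empty with zero ages. If $\Delta_i(t)$ is the age of stream $i$, its average and peak ages are
$$\Delta_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta_i(t)\,dt,\qquad 
A_i=\limsup_{T\to\infty}\frac{\mathbb E\sum_{t_n\le T}\Delta_i(t_n^-)}{\mathbb E\,\#\{n:t_n\le T\}},$$
where the $t_n$ are its delivery times. We consider only policies with finite average ages. The totals are $\Delta=\sum_i\Delta_i$ and $A=\sum_iA_i$, and their infima over policies are $\Delta^*$ and $A^*$.

## III. Theoretical Analysis

### A. Preliminaries on conservation

Fix a policy, and a sequence $T\to\infty$ along which the following expected time averages converge. Let $\theta_i$ be the fraction of time with $J=i$, which is also the delivery rate of stream $i$. Let $r_i$ be the resumption rate of stream $i$. Define
$$u_i=1-\theta_1-\dots-\theta_i,\qquad w_i=z_iu_i .$$

**Proposition 1.** *Every policy satisfies $w_{i-1}-w_i=r_i$, and its throughput vector lies in the convex set*
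$$\mathcal P=\{\theta:\ 0<\theta_i\le\lambda_i,\quad 1=w_0\ge w_1\ge\dots\ge w_N\ge0\}.$$
*Moreover,*
$$A_i\ge\frac1{\theta_i},\qquad \Delta_i\ge\frac12\Big(\frac1{\theta_i}+\frac{\theta_i}{\lambda_i^2}\Big)\ge\frac1{\lambda_i}.\tag{1}$$

*Proof.* The set $\{J\le i\}$ is left only at ticks. It is entered through arrivals or resumptions of streams $1,\dots,i$. Equating the two rates gives $1-u_i=(z_i-1)u_i+\sum_{j\le i}r_j$, which is the identity.

The peaks up to time $T$ add up to at least the last delivery time $t_*$. Since $(T-t_*)^2/2\le\int_0^T\Delta_i(t)\,dt$, we have $\mathbb E[T-t_*]=O(\sqrt T)$. Hence $A_i\ge1/\theta_i$.

For the average age, write $\lambda=\lambda_i$, fix $y\ge1/\lambda$, and set
$$C(s)=\int_0^s\max\{y-v,1/\lambda\}\,dv,\qquad \tau=y-1/\lambda,\qquad \eta=C(\tau)=\tfrac12(y^2-\lambda^{-2}).$$
Let $x=\Delta_i(t)$, and let $a\le x$ be the time since the last arrival of stream $i$. Consider $h=\min\{C(x),\eta+C(a)\}$. A delivery lowers $h$ by at most $\eta$, and an arrival resets it to $\min\{C(x),\eta\}$. Apart from deliveries, its drift is as follows.

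- On the first branch it is $C'(x)-\lambda(C(x)-\eta)^+=y-x$.
- On the second branch $\lambda C(a)\le x-\tau$, so the drift is $C'(a)-\lambda C(a)\ge y-x$.

As $\mathbb Eh$ is bounded, $\Delta_i\ge y-\eta\theta_i$. This forces $\theta_i>0$, and $y=1/\theta_i$ gives (1). ∎

Under NQ we have $w_i=1$, so $\theta_i^{NQ}=\lambda_i/(z_{i-1}z_i)$. A delivered packet has mean system time $1/z_i$. The slots are i.i.d., and the slot containing a typical instant delivers stream $i$ with probability $z_{i-1}^{-2}-z_i^{-2}$. These facts give
$$A_i^{NQ}=\frac{z_{i-1}z_i}{\lambda_i}+\frac1{z_i},\qquad 
\Delta_i^{NQ}=\frac{z_{i-1}z_i}{\lambda_i}+1-\frac1{z_{i-1}} .\tag{2}$$
The average age of NQ is due to [6].

### B. Buffering by coin flips

A *coin policy* marks each arrival of stream $i$ independently with probability $p_i$. A marked arrival raises the flag of its stream, and the stream's next delivery lowers it. A stream is treated as in WQ while its flag is raised, and as in NQ otherwise.

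**Theorem 1.** *Let $\theta\in\mathcal P$ satisfy $w_N\ge\varepsilon>0$. Choose $\nu_i\in[0,\lambda_i]$ with*
$$(u_{i-1}-\nu_i)(z_{i-1}+\nu_i)=z_iu_i .\tag{3}$$
*Then the coin policy $p_i=\nu_i/\lambda_i$ satisfies, for every $i$,*
$$\max\{A_i,\Delta_i\}\le\frac1{\theta_i}+\frac{19z_{i-1}}{\varepsilon^2}.$$

*Proof.* The left side of (3) is at least $w_i$ at $\nu_i=0$ and at most $w_i$ at $\nu_i=\lambda_i$, so a root exists. Equation (3) is equivalent to
$$\theta_i=\nu_i+\frac{(\lambda_i-\nu_i)u_i}{z_{i-1}+\nu_i}.\tag{4}$$

*Step 1: weights.* Define
$$\alpha_1=1,\qquad \beta_k=\frac{\alpha_k}{z_{k-1}+\nu_k},\qquad \alpha_{k+1}=z_k\beta_k=\alpha_k+(\lambda_k-\nu_k)\beta_k .$$
Fix $i\le N+1$. By (3), $\alpha_{k+1}u_k=\alpha_k(u_{k-1}-\nu_k)$, so
$$\delta:=\alpha_iu_{i-1}=1-\sum_{k<i}\nu_k\alpha_k .$$
In particular $\sum_{k<i}\nu_k\le1$. Since $z_{k-1}\ge1+\sum_{l<k}\nu_l$, telescoping gives
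$$1\le\frac{z_{i-1}}{\alpha_i}=\prod_{k<i}\Big(1+\frac{\nu_k}{z_{k-1}}\Big)\le1+\sum_{k<i}\nu_k\le2 .$$
It follows also that $\beta_k\le1$.

*Step 2: drift.* The packets and flags of streams $1,\dots,i-1$ form a finite Markov chain $H$ with generator $\mathcal L$. Give a packet of stream $k$ weight $\alpha_k$ if its flag is raised, and $\beta_k$ otherwise. Let $V$ be the sum of the weights present and $Q$ the sum of their squares.

Let $j$ be the first stream present in $H$, with $j=i$ if $H$ is empty. Marked arrivals add weight at rate at most $1-\delta$. Unmarked arrivals add it at rate $\sum_{k<j}(\lambda_k-\nu_k)\beta_k=\alpha_j-1$.

If $j<i$, weight is removed at rate $\alpha_j$. Indeed, a weight $\alpha_j$ is removed at rate $1$, and a weight $\beta_j$ at rate $z_{j-1}+\nu_j$. Thus
$$\mathcal LV\le-\delta+\alpha_i\mathbf 1\{H\text{ is empty}\}.\tag{5}$$

A transition that removes weight $g$ and adds weight $h$ changes $V^2+Q$ by at most $2V(h-g)+2h^2$. Hence
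$$\mathcal L(V^2+Q)\le-2\delta V+2\sum_{k<i}\big(\nu_k\alpha_k^2+(\lambda_k-\nu_k)\beta_k^2\big)\le-2\delta V+4\alpha_i .$$
The left side has mean zero in stationarity. By Dynkin's formula, it has nonnegative mean at an independent exponential time after an empty start. In both situations $\mathbb EV\le2\alpha_i/\delta$.

Call a tick *free* if it finds $H$ empty. By (5), the mean time to the next free tick is at most $(V+\alpha_i)/\delta$. In both situations above, it is therefore at most
$$d:=3\alpha_i/\delta^2\le6z_{i-1}/\varepsilon^2 .$$

*Step 3: ages.* Let $i\le N$. Every free tick leaves streams $1,\dots,i$ empty, so the deliveries of stream $i$ delimit i.i.d. cycles. Within a cycle, flag $i$ is raised for at most the time from the first marked arrival to the next free tick. This time has mean at most $d$.

Let hats denote the quantities actually achieved, and let $b$ be the stationary probability that flag $i$ is raised. Then $b\le\hat\theta_id$. Averaging (5) at level $i+1$ gives $\hat u_i\ge u_i$. Counting flagged and unflagged deliveries and using (4),
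$$\hat\theta_i=\nu_i(1-b)+\frac{(\lambda_i-\nu_i)\hat u_i}{z_{i-1}+\nu_i}\ge(1-b)\theta_i .$$
Therefore $1/\hat\theta_i\le1/\theta_i+d$.

Stream $i$ is present only while flagged or in service, hence for a mean time of at most $d+1$ per cycle. This also bounds the mean system time $\mathbb ES$ of its delivered packet.

We have $A_i=\mathbb ES+1/\hat\theta_i$. Since $S$ is independent of the following cycle, $\Delta_i$ equals $\mathbb ES$ plus the stationary mean time to the next delivery. Waiting first for a free tick bounds that time by $d+1/\hat\theta_i$. Both ages are thus at most $1/\theta_i+3d+1$. ∎

For any $\theta\in\mathcal P$, the vector $(1-\varepsilon)\theta+\varepsilon\theta^{NQ}$ has $w_N\ge\varepsilon$. By (1), a coin policy therefore matches the peak ages of any given policy, stream by stream, up to the factor $1/(1-\varepsilon)$ and the additive term in Theorem 1.

### C. The optimal age profile

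From now on $\lambda_i=\lambda$, and $c=N\lambda$ is the total load. Define
$$D=\max\Big\{\frac1\lambda,\ \max_{0\le m<N}z_m(N-m)\Big\},\qquad 
A_i^\circ=\min\Big\{\frac{z_{i-1}z_i}{\lambda},\,D\Big\}.$$

**Theorem 2.** *For all $N$ and $\lambda$, every policy satisfies*
$$A\ge\sum_iA_i^\circ,\qquad \max_iA_i\ge D,\qquad \Delta\ge\frac12\sum_i\Big(A_i^\circ+\frac1{\lambda^2A_i^\circ}\Big).\tag{6}$$
*Some coin policy has $\max\{A_i,\Delta_i\}\le(1+O(N^{-1/3}))A_i^\circ+1$ for all $i$, uniformly in $\lambda$. Consequently,*
$$A^*=(1+O(N^{-1/3}))\,N^2g(c),\qquad 
g(c)=\begin{cases}1/c,&c\le1,\\[2pt] \dfrac{(1+c)^3-2}{6c^2},&c\ge1.\end{cases}$$

*Proof.* Put $\theta_i^\circ=1/A_i^\circ$. If $c\le1$, then $\theta_i^\circ=\lambda$ and $w_i^\circ=1-i^2\lambda^2$. Thus $\theta^\circ\in\mathcal P$, and (6) follows from (1).

If $c>1$, let $m$ maximize the concave sequence $z_m(N-m)$. Comparison with its neighbors gives $\lambda(N-m)\le z_{m+1}$, and also $z_{m-1}\le\lambda(N-m)$ if $m\ge1$. Hence $\theta_i^\circ=\theta_i^{NQ}$ for $i\le m$, and $\theta_i^\circ=1/D$ for $i>m$. We get $w_i^\circ=1$ for $i\le m$ and $w_i^\circ=z_i(N-i)/D$ afterwards, so again $\theta^\circ\in\mathcal P$.

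Every $\theta\in\mathcal P$ satisfies
$$\sum_{j\ge i}\theta_j\le u_{i-1}\le1/z_{i-1},\tag{7}$$
with equality for $\theta^\circ$ when $i\le m+1$. Taking $i=m+1$ gives $\max_iA_i\ge D$.

Let $G(\theta)$ be either $1/\theta$ or $(1/\theta+\theta/\lambda^2)/2$. Both are convex and nonincreasing on $(0,\lambda]$. The numbers $-G'(\theta_i^\circ)$ are nonnegative, nondecreasing in $i$, and constant for $i>m$. Convexity, summation by parts and (7) give
$$\sum_i\big(G(\theta_i)-G(\theta_i^\circ)\big)\ge\sum_i-G'(\theta_i^\circ)(\theta_i^\circ-\theta_i)\ge0 .$$
This proves (6).

For the upper bound, apply Theorem 1 to $(1-\varepsilon)\theta^\circ+\varepsilon\theta^{NQ}$ with $\varepsilon=N^{-1/3}$. If $c>1$ and $i\le m$, take $\nu_i=0$ and use (2). In all other cases, $A_i^\circ=D\ge z_{\lfloor N/2\rfloor}N/2\ge z_NN/6$ for $N\ge2$. The additive term is then $O(N^{-1/3})A_i^\circ$.

Finally, for $c>1$ we have $m=N(c-1)/(2c)+O(1)$, and so
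$$\sum_iA_i^\circ=\frac{z_m^3-1}{3\lambda^2}-\frac{m\lambda}3+z_m(N-m)^2=(1+O(1/N))N^2g(c).\qquad∎$$

For $c>1$, this policy never buffers roughly the top fraction $(c-1)/(2c)$ of the streams. It buffers the others just often enough to equalize their ages asymptotically.

**Corollary 1.** *Let $N\to\infty$.*

1. *If $c\ge1+\eta$ for a fixed $\eta>0$, then NQ is eventually better than WQ in both totals, and*
$$\frac{A^{NQ}}{A^*}=2\,\frac{(1+c)^3-1}{(1+c)^3-2}+o(1).$$
*The largest peak age under NQ is then $4+o(1)$ times the smallest possible value.*
2. *For large $N$, there is a rate with $\Delta^{WQ}=\Delta^{NQ}$. At every such rate, $N\lambda\to1$ and both totals equal $(7/3+o(1))\Delta^*$.*
3. $\inf_\lambda\min\{\Delta^{WQ},\Delta^{NQ}\}=(1+o(1))N^2$.

*Proof.* By (2), both totals of NQ are $(1+O(1/N))N^2((1+c)^3-1)/(3c^2)$. For $c\ge1$, its largest peak age is asymptotic to $N(1+c)^2/c$, while $D\sim N(1+c)^2/(4c)$.

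Under WQ, the number of packets of the first $N-1$ streams is a birth–death chain, and $1/u_{N-1}=\sum_{k=0}^{N-1}\prod_{j=1}^k(N-j)\lambda$ [7, Proposition 1]. Since $\theta_N\le u_{N-1}$, taking $k=\lfloor\sqrt N\rfloor$ gives $1/\theta_N\ge(c(1-k/N))^k$. For $c\ge1+\eta$, this eventually exceeds every fixed multiple of $N^2c$. Together with (1) and Theorem 2, this proves item 1.

For $c\le1-\eta$, Theorem 1 with $\theta_i=\nu_i=\lambda$ gives, for large $N$,
$$N/\lambda\le\Delta^{WQ}\le N/\lambda+38N/\eta^2<N/\lambda+N^2\le\Delta^{NQ}.$$
A crossing therefore exists by continuity, and all crossings have $c\to1$. There $\Delta^{NQ}\sim7N^2/3$, while (1) and Theorem 2 give $\Delta^*\sim N^2$. Item 3 follows from the same estimates and $\Delta\ge N^2/c$, on letting $\eta\to0$. ∎

### D. Average age at the best arrival rate

The average age can be reduced further by making the buffering decision depend on the ages. Let $R_i(t)$ be the time from $t$ to the next delivery of stream $i$. For its $n$th delivery, let $S_n$ be the packet's system time and $Y_n$ the time to the following delivery. Comparing areas between deliveries gives
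$$\int_0^T\Delta_i(t)\,dt\le\int_0^TR_i(t)\,dt+\sum_{t_n\le T}S_nY_n.\tag{8}$$
For a fixed $t$, call a stream *pending* until its first delivery after $t$. Then $\sum_iR_i(t)$ is the time integral of the number of pending streams. Pending streams always have earlier last deliveries than the others.

**Theorem 3.** *For all sufficiently large $N$,*
$$0.624\,N^2\le\inf_\lambda\Delta^*\le0.744\,N^2 .$$

*Proof of the lower bound.* For $c\le1$ we have $\Delta^*\ge N^2$. For $c>1$ we have $\sum_i1/A_i^\circ=1$, so (6) gives
$$\Delta^*\ge(1-O(1/N))\,N^2\,\frac{c+3+3/c+5/c^2}{12}.\tag{9}$$
The fraction is convex in $c$. Its minimum is attained in $[2.6,2.7]$, and the tangent at $2.6$ shows that this minimum exceeds $0.6243$. ∎

*Proof of the upper bound.* Take $c=1.9$, $L=\sqrt N$ and $k=3\lfloor\sqrt N\rfloor$. Split the streams into blocks of $k$ consecutive streams, with fewer than $k$ left over.

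The policy works in frames. A frame starts empty. In each block, the $k/3$ streams with the earliest last deliveries get $p_i=1$, and all other streams get $p_i=0$. The frame ends at the first tick after $L$ time units, when all stored packets are discarded.

*Step 1: one frame.* Define $\theta$ from this choice through (3). Then $\theta_i=\lambda$ for buffered streams, and $\theta_i=\lambda u_{i-1}/z_i$ for the others. Across a block, $u$ changes by $-k\lambda(\frac13+\frac{2u}{3z})+O(k^2\lambda^2)$. By convergence of Euler's method, uniformly over the choices,
$$u_i=z_i\varphi(z_i)+o(1),\qquad \varphi(z)=\tfrac15(6z^{-5/3}-1).$$
Since $2.9<6^{3/5}$, we have $\theta\in\mathcal P$ with $w_N$ bounded away from zero. The proof of Theorem 1 applies with $d=O(1)$, and every $\theta_i$ is of order $\lambda$.

Let $n_i$ be the mean number of deliveries of stream $i$ in time $L$ after an empty start. In the stationary coin system, the first free tick delivers $i$ only if $i$ is present initially or arrives before that tick. This has probability at most $\lambda(d+1)+\lambda d$. After that tick, streams $1,\dots,i$ are empty. Hence $n_i\ge\hat\theta_iL-O(\lambda)$.

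Deliveries after the first contribute at most $\lambda^2L^2=O(\lambda)$ to $n_i$. Stream $i$ is thus delivered in the frame with probability at least $(1-o(1))\theta_iL$. In particular, from any frame start, its next delivery takes mean time $O(N)$.

*Step 2: pending streams.* Suppose a block located at $z$ starts a frame with $X\ge1$ pending streams, of which $K$ are delivered in the frame. Then $\mathbb EK\ge(1-o(1))L\gamma(X)$, where
$$\gamma(X)=\lambda\big(\min\{X,k/3\}+\varphi(z)(X-k/3)^+\big)\ge\lambda X/3 .$$
Each delivery needs an arrival in the frame, so $\mathbb E[K(K-1)]=O(X^2\lambda^2L^2)$.

The potential $\Psi(X)=\sum_{y=1}^Xy/\gamma(y)$ falls by at least $(KX-K(K-1)/2)/\gamma(X)$. This has mean at least $(1-o(1))LX$, while frames have mean length $L+1$. Consequently
$$\mathbb E\sum_{i\in\text{block}}R_i(t)\le k(L+1)+(1+o(1))\Psi(k)=(1+o(1))\frac k\lambda F(\varphi(z)),$$
where
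$$F(\varphi)=\frac13+\frac13\int_0^2\frac{1+s}{1+\varphi s}\,ds=\frac53-\frac13\int_0^2\frac{s(1+s)\varphi}{1+\varphi s}\,ds .$$

A packet stays for at most one frame. The last term of (8), summed over streams, is therefore $O(LN)$ per unit time. The leftover streams contribute $O(kN)$. Hence $\Delta\le(\bar F/1.9+o(1))N^2$, where $\bar F$ is the mean of $F(\varphi(z))$ over $[1,2.9]$.

*Step 3: the constant.* Over this interval, $\varphi$ and $\varphi^2$ have means $m_1=0.2815\ldots$ and $m_2=0.1451\ldots$. By Cauchy–Schwarz, for $0\le s\le2$ the mean of $\varphi/(1+\varphi s)$ is at least
$$\frac{m_1^2}{m_1+sm_2}\ge\frac{0.281}{1.02\,(1+s/2)} .$$
Since $\int_0^2s(1+s)/(1+s/2)\,ds=4\ln2$, we obtain $\bar F<1.413$ and $\bar F/1.9<0.744$. ∎

### E. Average age under heavy load

When $N\to\infty$ and $c\to\infty$, the better of the two rules is NQ, with $\Delta^{NQ}\sim N^3\lambda/3$. This regime includes every fixed $\lambda>0$.

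**Theorem 4.** *If $N\to\infty$ and $N\lambda\to\infty$, then*
$$3<\liminf\frac{\Delta^{NQ}}{\Delta^*}\le\limsup\frac{\Delta^{NQ}}{\Delta^*}<3.5 .$$
*A factor greater than $3$ is achieved with one shared waiting place.*

*Proof that the factor is below $3.5$.* We bound the number of distinct streams that a policy can deliver in a time window.

*Step 1: one block.* Fix a policy, a block $B=\{a+1,\dots,b\}$ of size $k$, and a window of length $y$. Call an arrival or resumption in $B$ *lucky* if the next tick precedes the next arrival of streams $1,\dots,a$. Given the past, this has probability $1/z_a$. An *attempt* is a lucky arrival in $B$ that finds $J>a$. Except at the window's first tick, every delivery from $B$ comes from an attempt or a lucky resumption inside the window.

Condition on the ticks, the policy's randomness, the arrivals outside $B$, and the unlabeled arrival times of $B$. The stream labels of the latter are i.i.d. uniform. Whether an arrival is an attempt is determined by earlier labels.

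Let $X$ count the streams of $B$ with no attempt so far in the window. Each attempt lowers $\sum_{l=1}^X1/l$ by at most $1/k$ in conditional mean. Also $\sum_{l=X+1}^k1/l\ge\ln\frac{k+1}{X+1}$. At the end of the window, Jensen's inequality therefore gives
$$\mathbb EX+1\ge(k+1)\exp\big(-\mathbb E[\text{number of attempts}]/k\big).$$

By Proposition 1, attempts occur at long-run rate $k\lambda w_a/z_a^2$, and lucky resumptions at rate $(w_a-w_b)/z_a$. Average over window positions and use Jensen's inequality again. The long-run mean number of streams in $B$ with age at least $y$ is at least
$$k\exp\Big(-\frac{y\lambda w_a}{z_a^2}\Big)-\frac{y(w_a-w_b)}{z_a}-2 .\tag{10}$$

*Step 2: combining blocks.* Fix $M$ and take block boundaries $\lfloor Nx_j\rfloor$, where $x_j=j/M$. Put $W_j=w_{\lfloor Nx_j\rfloor}$ and $y=sN^2\lambda$. Let $P(s)$ be the lower limit of the time-averaged mean fraction of streams with age at least $y$. For any function $\chi$ with values in $[0,1]$, (10) gives
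$$P(s)\ge\sum_{j=1}^{M-1}\chi(x_j)\Big[\frac{e^{-sW_j/x_j^2}}M-\frac{s(W_j-W_{j+1})}{x_j}\Big]-o(1),$$
uniformly over policies. For $0<\xi\le1$, choose
$$v(x)=\min\{1,(x/\xi)^3\},\qquad \chi=(ve^{1-v})^{1/3},\qquad \psi(x)=\chi(x)/x .$$
Then $\psi\in C^1[0,1]$, $\psi(0)=e^{1/3}/\xi$ and $\psi'=-\chi v/x^2$. We use the tangent bound $e^{-q}\ge v(1-\ln v)-vq$ together with
$$\sum_j\psi(x_j)(W_j-W_{j+1})\le\psi(0)+\sum_j\big(\psi(x_j)-\psi(x_{j-1})\big)W_j .$$
The resulting coefficient of $W_j$ is $s[\psi'(x_j)/M-\psi(x_j)+\psi(x_{j-1})]$, which is $o(1/M)$ uniformly in $j$. Letting $N\to\infty$ and then $M\to\infty$,
$$\liminf P(s)\ge1-\xi I-\frac{se^{1/3}}\xi,\qquad I=1-\int_0^1x^4(1-3\ln x)e^{(1-x^3)/3}\,dx .$$

The bound $e^q\ge1+q+q^2/2$ for $q\ge0$ and the identity $\int_0^1x^{n-1}(1-3\ln x)\,dx=1/n+3/n^2$ give $I\le I_0:=0.6256$. Put $\kappa=4e^{1/3}I_0<3.493$. For $s\le1/\kappa$, the choice $\xi=(se^{1/3}/I_0)^{1/2}\le1$ gives $\liminf P(s)\ge1-\sqrt{\kappa s}$. By Fatou's lemma,
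$$\liminf\frac{\Delta^*}{N^3\lambda}\ge\int_0^{1/\kappa}(1-\sqrt{\kappa s})\,ds=\frac1{3\kappa}.\qquad∎$$

*Proof that the factor exceeds $3$.* Let $x_0=20^{-1/3}$ and $W(x)=\frac{20}{19}(1-x^3)$. Divide $[x_0,1]$ equally at $x_0<\dots<x_M=1$, and form blocks with boundaries $\lfloor Nx_j\rfloor$.

At the start of each slot, draw block $j$ with probability $\pi_j=W(x_j)-W(x_{j+1})$. Among its packets that arrive and are blocked or preempted in this slot, keep one whose stream has the earliest last delivery. Resume it at the next tick. Discard all other blocked or preempted packets.

The first $\lfloor Nx_0\rfloor$ streams behave as in NQ and contribute $(1/60+o(1))N^3\lambda$.

Suppose block $j$, namely $\{a+1,\dots,b\}$, starts a slot with $X\ge1$ pending streams. Consider the event that this slot contains both an arrival from streams $1,\dots,a$ and an arrival from a pending stream of the block. Given the slot length, the two requirements are independent and have probabilities increasing in that length. The event therefore has probability at least $(1-1/z_a)X\lambda/(1+X\lambda)$.

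On this event, $X$ does not change in this slot. It falls in the next slot in either of two disjoint cases:

- A lower-priority block was drawn, and the highest-priority arrival of the next slot belongs to a pending stream of block $j$.
- Block $j$ was drawn, and the next slot has no arrival from streams $1,\dots,b$.

So $X$ first falls in exactly the next slot with conditional probability at least
$$q_X=\Big(1-\frac1{z_a}\Big)\frac{X\lambda}{1+X\lambda}\Big(\frac{W(x_{j+1})X\lambda}{z_b^2}+\frac{\pi_j}{z_b}\Big).$$
If $Z$ is the number of slots spent at level $X$, then $\Pr(Z=n+1)\ge q_X\Pr(Z\ge n)$ for $n\ge1$. Summing gives $\mathbb EZ\le1/q_X$. By Wald's identity,
$$\mathbb E\sum_{i=a+1}^bR_i(t)\le(b-a)+\sum_{X=1}^{b-a}\frac X{q_X}.\tag{11}$$

Packets stay for at most two slots. For fixed $M$, the conditional mean time to a stream's next delivery is at most $\sum_X1/q_X=O(Nc+N\ln N)$. The last term of (8), summed over the blocks, is thus $o(N^3\lambda)$ per unit time. Replacing $X\lambda/(1+X\lambda)$ by $1$ changes (11) by $O(N^2)=o(N^3\lambda)$.

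Letting $N\to\infty$ and then $M\to\infty$, the resulting bound on $\Delta/(N^3\lambda)$ tends to
$$\frac1{60}+\int_{x_0}^1\!\int_0^1\frac{t\,dt\,dx}{tW(x)/x^2-W'(x)/x}=\frac1{60}+\frac{19}{60}\int_0^1f(t)\,dt,\qquad f(t)=\frac t{3-t}\ln\frac{60}{19t+3}.$$

With $y=(3-t)/(t+3/19)$, we have $(3-t)^3f''(t)=6\ln(1+y)-6y+ty^2$. This is nonpositive, because $t\le3/(1+y)$ and $\ln(1+y)\le y-y^2/(2+2y)$. The midpoint rule therefore overestimates the integral:
$$\int_0^1f\le\tfrac14\big(f(\tfrac18)+f(\tfrac38)+f(\tfrac58)+f(\tfrac78)\big)<0.297 .$$
The limit is below $0.1108<1/9$, so a sufficiently large fixed $M$ suffices. ∎

## IV. Numerical Results

The table evaluates our formulas as $N\to\infty$ at fixed load, in units of $N^2$. No simulation is involved. The total age of WQ, in these units, diverges for every fixed $c>1$.

| Load $c$ | NQ, either metric | Optimal peak age $g(c)$ | Average-age lower bound (9) |
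|---|---|---|---|
| 1 | 2.33 | 1.00 | 1.00 |
| 2 | 2.17 | 1.04 | 0.65 |
| 5 | 2.87 | 1.43 | 0.73 |
| 10 | 4.43 | 2.22 | 1.11 |

The third column also bounds the average age of the coin policy from above. At twice the server's capacity, this policy is within about 4% of what WQ achieves at its best rate.

The bounds (6) also apply to small systems. For $(N,\lambda)=(3,0.62)$, $(5,0.3)$ and $(8,0.16)$, reference [7] reports $\Delta^{WQ}=12.18$, $33$ and $81.7$. At those rates no policy goes below $5.8$, $18.1$ and $51.5$, respectively.

## V. Conclusion

A conservation law limits every buffering policy under preemptive priority. For many equal-rate streams, coin flips attain the resulting peak-age bound, and both WQ and NQ lose a factor $7/3$ in total average age where their curves cross. At the best common rate, optimal buffering saves between 25% and 38% of the total average age. Under heavy load it gains a factor between $3$ and $3.5$. The exact constants in these last two statements remain open.
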